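# THE EXACT COST OF ESTIMATING A SUFFICIENT SUMMARY PLOT IN SMOOTH REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A summary plot drawn on an estimated central subspace is usually analyzed as though the subspace were known. We determine how much of the true plot a sample can reproduce. The number of predictors is fixed, the densities are smooth and the information for the subspace is nonsingular; normality, ellipticity and linearity are not assumed. Plots are compared in total variation, up to the choice of axes, in a local asymptotic minimax sense. We show that $n$ observations are worth exactly $n/(1+\lambda_1)$ points of the true plot, for an explicit eigenvalue $\lambda_1$, and we find the least possible error for larger fractions of the sample. The bound covers all procedures. It is approached by projecting a quota sample of the actual cases, using an estimator that we construct when the structural dimension is at most three, or any efficient estimator otherwise. If $\lambda_1>0$, the plug-in plot and sample splitting fail for every positive fraction. In structural dimension at most three, $\lambda_1=0$ if and only if the linearity condition holds.

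*Key words and phrases:* Central subspace, summary plots, post-reduction inference, linearity condition, comparison of experiments.

## 1. Introduction

Sufficient dimension reduction replaces a vector $X$ of $p$ predictors by a few linear combinations $U$ that carry everything $X$ says about a response $Y$. Its main product is the plot of $Y$ against $U$. From this plot the analyst picks a model, checks it, counts clusters and marks outliers.

Chiaromonte and Cook (2002) organized regression graphics around this plot. They proposed treating the reduction as a "phase-0", after which ordinary modeling starts from the estimated view with no information lost. For the population view this follows from the definition of sufficiency. The estimated view is another matter. Its direction is wrong by an angle of order $n^{-1/2}$, and a plot of $n$ points can reveal distortions of just that size.

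We therefore ask whether one can draw a plot whose *entire joint distribution* is close to that of a plot on the true subspace. Any analysis of such a plot that does not depend on the choice of axes, including an informal visual one, behaves as it would if the subspace were known. For smooth regressions with fixed $p$ and nonsingular information, we show that this is possible up to a definite fraction of the sample size and impossible beyond it.

### 1.1 *An illustration with two predictors*

Let $X_1,\varepsilon,\varepsilon'$ be independent standard normal variables. For $|\rho|<1$ and $\sigma>0$, set

$$Y=X_1+\sigma\varepsilon,\qquad X_2=\rho\,(X_1^2-1)/\sqrt2+\sqrt{1-\rho^2}\,\varepsilon'. \tag{1.1}$$

The predictors are uncorrelated but have a curved relation. The true summary plot shows $Y$ against $X_1$. A small error in the direction mixes in some $X_2$, which bends the horizontal scale.

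The fraction in this example turns out to be

$$\kappa^*=\frac{1-\rho^2}{1+3\rho^2\sigma^2}. \tag{1.2}$$

Take $\rho=1/2$ and $\sigma=1$. One can then select $3n/7$ cases and a projection so that, in large samples, the result is as close as we please to a true summary plot of that size. No method does this for a larger fraction. With all $n$ points, the worst-case total variation error is at least $0.20$. Selecting the $3n/7$ cases at random does not work, even if they are withheld from the estimation of the direction.

### 1.2 *Earlier work and what follows*

The closest published results concern one analysis at a time. Kim *et al.* (2020) showed that treating estimated predictors as known distorts parametric inference, and corrected it when influence functions are available for both stages. Forzani *et al.* (2023) showed that a root-$n$ reduction leaves the pointwise limit law of a kernel smoother unchanged. Ma and Zhu (2012, 2013) removed the linearity condition from the estimation of the subspace and found the efficient score, which we use. These results do not describe the law of the plot as a whole.

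Our criterion is a local version of Le Cam's deficiency (Le Cam (1986)). Distances between Gaussian shift experiments, of the form that appears in our limit, are classical (Torgersen (1991)). The link between orthogonal scores and cost-free nuisance parameters is due to Stein (1956) and Bickel (1982). Axelrod *et al.* (2022) study the related task of turning a sample into a larger one from the same law. Our main contributions are the exact fraction and a construction that attains it for all features of the plot simultaneously.

Section 2 sets up the comparison, Section 3 states the main results, and Section 4 describes the construction. Section 5 contains a discussion. All proofs are in the Appendix.

## 2. Comparing an estimated view with the true one

### 2.1 *The setting*

The data are $n$ iid copies of $(Y,X)$, with $Y$ real, either discrete or continuous. The central subspace is the smallest subspace $S$ with $Y\perp\!\!\!\perp X\mid P_SX$. Its dimension $d$ is known, with $1\le d<p$.

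Write $X'=(X_1',W')$, where $W$ has $q=p-d$ coordinates. For a $q\times d$ matrix $\gamma$, put $U_\gamma=X_1+\gamma'W$. We take the central subspace to correspond to $U=U_\beta$ for some $\beta$; a preliminary random rotation of $X$ ensures this with probability one. Matrices such as $\gamma$ are treated as vectors when convenient.

Let $P$ be the law of $(Y,U,W)$ and $P_0$ that of $(Y,U)$. Inner products and norms of functions are those of $L^2(P)$. Our first condition is the following.

**(C1)** $P$ has density $f=g(y\mid u)k(u,w)$ with respect to $\nu(dy)\,du\,dw$, for a $\sigma$-finite $\nu$. The functions $\sqrt k$ and $\sqrt{g(y\mid\cdot)}$ are continuously differentiable, the set $\{k>0\}$ is convex, $E|X|^4<\infty$, and
$$E\big[(1+|X|^2)(|\nabla_u\log g|^2+|\nabla_u\log k|^2)\big]<\infty .$$

The central subspace exists for such predictors (Chiaromonte and Cook (2002), Proposition 2.2). We write $\ell=\nabla_u\log g(Y\mid U)$, so that $E(\ell\mid X)=0$, and $m(U)=E(W\mid U)$. The *linearity condition* says that $m$ is affine.

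### 2.2 *Two quadratic forms*

A view can be disturbed by changing its axes or by tilting its subspace. Both are displacements of $u$ by a field
$$\theta(u,w)=a(u)+\Delta'w,$$
with $a$ affine. We write $\theta=(a,\Delta)$ and define

$$D_\theta=\frac{\operatorname{div}_u(f\theta)}{f},\qquad \zeta_\theta=E(D_\theta\mid Y,U),\qquad e_\Delta=\{W-m(U)\}'\Delta\,\ell .$$

The function $\zeta_\theta$ is the part of the displacement that shows in the view. Indeed, for bounded $\varphi(y,u)$ with a bounded continuous gradient in $u$,

$$\langle\varphi,\zeta_\theta\rangle=-E\{\theta(U,W)'\nabla_u\varphi(Y,U)\}. \tag{2.1}$$

The function $e_\Delta$, also written $e'\Delta$ for a vector $e$, is the efficient score of Ma and Zhu (2013). Since $D_\theta=\ell'\theta+\operatorname{div}_u(k\theta)/k$, we have the orthogonal decomposition

$$D_\theta=\zeta_\theta+c_\theta(U,W)+e_\Delta,\qquad E(c_\theta\mid U)=0. \tag{2.2}$$

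Now set

$$\mathcal I(\Delta)=\|e_\Delta\|^2,\qquad \mathcal J(\Delta)=\min_a\|\zeta_{(a,\Delta)}\|^2 .$$

The form $\mathcal I$ measures how well a tilt can be estimated. The form $\mathcal J$ measures how much the tilt distorts the view after the axes are readjusted. We use the same letters for their matrices, and assume

**(C2)** $\mathcal I$ is positive definite.

Let $\lambda_1\ge\dots\ge\lambda_{dq}\ge0$ be the eigenvalues of $\mathcal I^{-1}\mathcal J$.

In (1.1), with $H_j$ denoting the Hermite polynomials,
$$\zeta_{(0,1)}=\rho\{H_2(U)\varepsilon/\sigma-H_3(U)\}/\sqrt2 .$$
This is orthogonal to every $\zeta_{(a,0)}$. Hence $\mathcal J=\rho^2(3+\sigma^{-2})$ and $\mathcal I=(1-\rho^2)\sigma^{-2}$, so (1.2) equals $1/(1+\lambda_1)$.

### 2.3 *Faithful views*

A *plotting rule* is any randomized map from the data to $N=N_n$ points $(y_i,u_i)$ in $\mathbb R\times\mathbb R^d$. The points need not be projections of observed cases. A view has no preferred axes, so we consider only *invariant* events. These are the Borel events that are unaffected when one invertible affine map is applied to all the $u_i$.

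A rule could succeed at a single law by ignoring the data and simulating from $P_0$. As in efficiency theory, we exclude this by including nearby regressions. A *perturbation* is a triple $h=(b,c,\Delta)$, where $b(Y,U)$ and $c(U,W)$ are bounded, $Eb=0$ and $E(c\mid U)=0$. To generate an observation under $h$, draw $(Y,U,W)$ from
$$(1+b/\sqrt n)(1+c/\sqrt n)P,$$
and set $X_1=U-\beta_n'W$, where $\beta_n=\beta+\Delta/\sqrt n$.

For large $n$ the central subspace is then given by $\beta_n$. Otherwise, passing to the limit would make $g$ constant along some direction, contrary to (C2). The *true view* under $h$ consists of $N$ independent points from $(1+b/\sqrt n)P_0$. The error of a rule is

$$R_n(h)=\sup_{A\text{ invariant}}\big|\Pr\nolimits_h(\text{plot}\in A)-\Pr\nolimits_h(\text{true view}\in A)\big| .$$

We say that *faithful views* of size $N$ exist if $\sup_h\limsup_nR_n(h)$ can be made arbitrarily small by the choice of rule.

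## 3. The cost of dimension reduction

For positive numbers $v_1,\dots,v_{dq}$, let $\tau(v_j)$ denote the total variation distance between $\mathcal N(0,I)$ and $\mathcal N(0,\operatorname{diag}(v_j))$. Define

$$\delta(\kappa)=\tau\big(\max\{1,\kappa(1+\lambda_j)\}\big),\qquad \kappa^*=\frac1{1+\lambda_1}.$$

Thus $\delta(\kappa)=0$ exactly when $\kappa\le\kappa^*$.

We call an estimator $\hat\beta$ *regular* if, under $P$,
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\psi(Y_i,U_i,W_i)+o_P(1),$$
where $E(\psi\mid Y,U)=E(\psi\mid X)=0$ and $E(\psi e')=I$, and if it comes with a consistent estimate $\hat V$ of the finite matrix $V=\operatorname{Var}(\psi)$. Then $V\ge\mathcal I^{-1}$. The estimator is *efficient* if equality holds.

THEOREM 3.1. *Assume* (C1) *and* (C2), *and let $N/n\to\kappa\in(0,1]$ and $\eta>0$.*

(a) *There is a finite set $H$ of perturbations such that every plotting rule satisfies*
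$$\liminf_n\max_{h\in H}R_n(h)\ge\delta(\kappa)-\eta .$$

(b) *Suppose also that $(n-N)/\sqrt n\to\infty$, and that either $d\le3$ or an efficient estimator is given. With suitable fixed tuning constants, the quota view of Section 4 satisfies*
$$\sup_h\limsup_nR_n(h)\le\delta(\kappa)+\eta .$$

*Under the conditions of* (b), *faithful views therefore exist if and only if $\kappa\le\kappa^*$.*

The rule in (b) uses no knowledge of $P$, apart from how large or fine its tuning constants must be. If rules may depend on the center $P$ of the neighborhood, then $\beta+\mathcal I^{-1}n^{-1}\sum_i e(Y_i,U_i,W_i)$ is efficient. So $\delta(\kappa)$ is the local minimax error for every $d$.

### 3.1 *The customary plots*

The *plug-in view* shows $N$ cases, chosen at random, on the subspace estimated from all the data. The *split view* estimates the subspace from the other $n-N$ cases.

PROPOSITION 3.1. *Assume* (C1) *and* (C2), *let $N/n\to\kappa\in(0,1]$, and use any regular estimator. Then $\sup_h\liminf_nR_n(h)$ is at least $\tau(1+\kappa\lambda_j)$ for the plug-in view. For the split view with $\kappa<1$, it is at least $\tau(1+\kappa\lambda_j/(1-\kappa))$.*

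When $\lambda_1>0$, neither view is faithful for any positive fraction. Splitting does give independent points, but they come from a slightly wrong view.

### 3.2 *When reduction is free*

PROPOSITION 3.2. *Assume* (C1) *and* (C2).

(a) *The linearity condition implies $\lambda_1=0$. The converse holds if $d\le3$. It also holds for any $d$ if $E(\ell\ell'\mid U)$ is almost surely nonsingular.*

(b) *Suppose $\lambda_1=0$. Let $\hat\beta$ be any root-$n$ consistent estimator and $\Xi$ an independent standard normal matrix. The plot of all $n$ cases on $\hat\beta+M\Xi/\sqrt n$ satisfies $\lim_{M\to\infty}\limsup_nR_n(h)=0$ for every $h$.*

The linearity condition entered the subject as a requirement of particular estimators, and semiparametric methods no longer need it. Proposition 3.2 gives it a meaning that is independent of the method. For views with at most three predictor axes, it is exactly the condition under which phase-0 costs nothing. The estimator in (b) is unrestricted apart from its rate, and may involve visual judgment.

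## 4. Drawing a faithful view

Estimating the subspace adds variation to at most $dq$ features of the plot. A random subsample inherits this excess and adds sampling variation of its own. A subsample drawn by quota has only as much variation of its own as we choose to give it. In the affected features, we can therefore let the estimation error stand in for sampling variation.

### 4.1 *The quota view*

Take a regular estimator $\hat\beta$, a large $M$, a small $\epsilon>0$, and a finite partition of $\mathbb R\times\mathbb R^d$ into cells.

*Step 1: tilt.* Put $\tilde\beta=\hat\beta+M\Xi/\sqrt n$, with $\Xi$ standard normal. Form the points $(Y_i,\tilde U_i)$, where $\tilde U_i=U_{\tilde\beta,i}$. Let $\hat\pi_1,\dots,\hat\pi_r$ be the proportions in the nonempty cells. Let $\hat{\mathcal H}$ be the space of functions on these cells with $\hat\pi$-mean zero, with the $L^2(\hat\pi)$ norm.

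*Step 2: measure the distortion.* For each $\theta$ in a basis of the displacements, move $\tilde U_i$ to $\tilde U_i+\theta(\tilde U_i,W_i)/\sqrt n$, and let $\hat\pi_j(\theta)$ be the new proportions. Put
$$\hat\zeta_\theta(j)=-\sqrt n\{\hat\pi_j(\theta)-\hat\pi_j\}/\hat\pi_j,$$
center this function, and extend linearly in $\theta$. Let $\hat a(\Delta)$ minimize $\|\hat\zeta_{(a,\Delta)}\|^2+\epsilon|a|^2$, and define the linear map $\hat L\Delta=\hat\zeta_{(\hat a(\Delta),\Delta)}$.

*Step 3: set the quotas.* Draw a normal vector $F\in\hat{\mathcal H}$ with mean $\hat L\sqrt n(\tilde\beta-\hat\beta)$ and covariance
$$\big\{(n/N-1)I-\hat L\hat V\hat L^*\big\}_++I/r .$$
Here $+$ replaces negative eigenvalues by zero. For $j<r$, let $K_j$ be the integer nearest to $N\hat\pi_j(1+F_j/\sqrt n)$. Choose $K_r$ to make the total $N$.

*Step 4: plot.* Select $K_j$ of the points $(Y_i,\tilde U_i)$ at random from cell $j$, and list the selected points in random order. If a quota cannot be met, select any $N$ points.

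The result is an ordinary linear view of $N$ observed cases. Cook and Nachtsheim (1994) also reweight or remove cases, in order to make the predictors elliptical. Our selection changes the cell proportions only by $O_P(n^{-1/2})$.

PROPOSITION 4.1. *Assume* (C1) *and* (C2), *with $N/n\to\kappa\in(0,1]$ and $(n-N)/\sqrt n\to\infty$. Let $\hat\beta$ be regular, and let $\lambda_j(V)$ be the eigenvalues of $V\mathcal J$. Fix $\eta>0$ and a refining sequence of finite partitions that generates the Borel sets. If $M$ is large, $\epsilon$ is small, and the partition is then taken far enough along the sequence,*
$$\sup_h\limsup_nR_n(h)\le\tau\big(\max\{1,\kappa(1+\lambda_j(V))\}\big)+\eta .$$

### 4.2 *An estimator to start from*

For up to three predictor axes, no further smoothness is needed.

PROPOSITION 4.2. *Assume* (C1), (C2) *and $d\le3$. The estimator constructed in the Appendix is regular, with $V$ arbitrarily close to $\mathcal I^{-1}$, for suitable fixed tuning constants.*

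It uses stratified covariances in the manner of Mantel and Haenszel (1959), followed by Le Cam's discretized one-step correction. The second-order bias calculation is of the kind developed by Robins *et al.* (2008). Propositions 4.1 and 4.2 together give Theorem 3.1(b).

## 5. Discussion

Under our conditions, reduction can be separated from the rest of a regression analysis at a known price, namely the fraction $1-\kappa^*$ of the sample. The guarantee covers every conclusion that does not depend on the choice of axes. Examples are lack of fit, the number of modes, and the best attainable classification error. It does not cover inference on $\beta$ itself. Nor does it remove selection effects that would arise even with a known subspace. For one analysis fixed in advance, a correction such as that of Kim *et al.* (2020) can use all the cases.

Several limitations remain. The results are asymptotic with fixed $p$, and we give no data-driven choice of the tuning constants. Condition (C1) excludes predictor densities that jump at the edge of their support. Finally, for $d\ge4$ with singular conditional information, we do not know whether $\lambda_1=0$ forces linearity. Theorem 3.1 does not depend on the answer.

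## Appendix

### *Scores*

A sequence of laws $P_n$ has *score* $s$ at $P$ if $\sqrt n(\sqrt{dP_n}-\sqrt{dP})\to\frac12s\sqrt{dP}$ in $L^2$. We use the following standard facts (van der Vaart (1998), Chapters 6, 7 and 25).

- The laws $P_n^n$ and $P^n$ are mutually contiguous, with log likelihood ratio $n^{-1/2}\sum s-\|s\|^2/2+o_P(1)$.
- For centered $\varphi\in L^2(P)$, the sum $n^{-1/2}\sum\varphi$ tends under $P_n^n$ to $\mathcal N(\langle\varphi,s\rangle,\operatorname{Var}\varphi)$. This is Le Cam's third lemma.
- The score of a marginal law is the conditional expectation of $s$.
- Samples of size $N\le n$ from sequences with scores $s$ and $s'$ are at total variation distance at most $\|s-s'\|/2+o(1)$.

LEMMA A.1. *Assume* (C1), *and let $\theta_n\to\theta$.*

(i) *If $(Y,U,W)$ has law $(1+b/\sqrt n)(1+c/\sqrt n)P$, then $(Y,U+\theta_n(U,W)/\sqrt n,W)$ has score $b+c-D_\theta$. Its first two components have score $b-\zeta_\theta$.*

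(ii) *Under $P$, for $\varphi\in L^2(P)$,*
$$n^{-1/2}\sum_i\big\{\varphi(Y_i,U_i+\theta_n(U_i,W_i)/\sqrt n,W_i)-\varphi(Y_i,U_i,W_i)\big\}\to-\langle\varphi,D_\theta\rangle$$
*in probability.*

(iii) *Suppose the observations have score $s$, and $\psi\in L^2(P)$ satisfies $E(\psi\mid Y,U)=0$. Given all the $(Y_i,U_i)$, the law of $n^{-1/2}\sum\psi$ converges weakly, in probability, to $\mathcal N(\langle\psi,s\rangle,\operatorname{Var}\psi)$.*

PROOF. (i) Small displacements of $P$ form a parametric family with continuously differentiable root densities. By (C1) and a change of variables, its information is finite and continuous. The family is therefore differentiable in quadratic mean (van der Vaart (1998), Lemma 7.6), with score $-D_\theta$. Displacements act on root densities as strongly continuous isometries of $L^2$. Apply them to $\sqrt f\{1+(b+c)/(2\sqrt n)+O(1/n)\}$ to obtain the first claim. The second follows by marginalizing.

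(ii) Suppose first that $\varphi$ is bounded and continuous in $u$. The variance of the expression tends to zero by dominated convergence, and its mean has the stated limit by (i). A general $\varphi$ differs from such a function by a centered remainder $\varphi_0$ of arbitrarily small norm. By the third lemma, both normalized sums of $\varphi_0$ have normal limits whose means and standard deviations are $O(\|\varphi_0\|)$.

(iii) Put $s_0=s-E(s\mid Y,U)$. Subtracting the marginal log likelihood ratio from the joint one shows that the conditional one is $n^{-1/2}\sum s_0-\|s_0\|^2/2+o_P(1)$.

Under $P$, the vectors $(\psi,s_0)$ at the $n$ observations are conditionally independent and centered. Their average conditional covariance converges by the law of large numbers, and the conditional Lindeberg sum tends to zero in mean. Along almost surely convergent subsequences, we may thus apply the central limit theorem and the third lemma to the conditional laws. This gives the claim in $P$-probability, since $\langle\psi,s_0\rangle=\langle\psi,s\rangle$. Contiguity transfers it to the given sequence. ∎

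By (i), the data under $h$ have score
$$s_h=b+c+D_{(0,\Delta)}.$$
By (2.2), a regular estimator has $\langle\psi,s_h\rangle=\Delta$. Hence, under every $h$,

$$\hat t=\sqrt n(\hat\beta-\beta_n)\Rightarrow\mathcal N(0,V). \tag{A.1}$$

### *The quota view*

PROOF OF PROPOSITION 4.1. Fix $h$ and the tuning constants.

*Making the tilt independent.* Given the data, $t=\sqrt n(\tilde\beta-\beta_n)$ has law $\mathcal N(\hat t,M^2I)$. Replace it by an independent $\mathcal N(0,M^2I)$ matrix. The joint law of the data and $\tilde\beta$ changes in total variation by at most

$$E\min(1,|\hat t|/M)\le(\operatorname{tr}V)^{1/2}/M+o(1). \tag{A.2}$$

The remaining steps use only the data, $\tilde\beta$ and fresh randomness. We may therefore argue for fixed $t$, and integrate at the end by dominated convergence.

For fixed $t$, the triples $(Y_i,\tilde U_i,W_i)$ are iid with score $b+c-D_{(0,t)}$. The points $(Y_i,\tilde U_i)$ have a law $Q_n$ with score $b-\zeta_{(0,t)}$. Call these $n$ points the full plot. Lemma A.1(ii) and contiguity give
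$$\hat t-t=n^{-1/2}\sum_i\psi(Y_i,\tilde U_i,W_i)+o_P(1).$$
By Lemma A.1(iii), the conditional law of $\hat t$ given the full plot tends to $\mathcal N(0,V)$.

*The law of the quotas.* By contiguity, cells of $P_0$-probability zero stay empty in Steps 1 and 2 with probability tending to one. Let $\pi_j>0$ be the probabilities of the other cells. Let $\mathcal H$ be the space of centered functions that are constant on cells, and $\Pi$ the projection on $\mathcal H$.

Lemma A.1(ii), applied to cell indicators, and contiguity give $\hat\zeta_\theta\to\Pi\zeta_\theta$ in probability. Hence $\hat L\to L$, where
$$L\Delta=\Pi\zeta_{(a(\Delta),\Delta)}$$
and $a(\Delta)$ minimizes $\|\Pi\zeta_{(a,\Delta)}\|^2+\epsilon|a|^2$. Put
$$\Lambda=\{(\kappa^{-1}-1)I-LVL^*\}_++I/r .$$

Identify $F$ with the element $(\hat\pi_jF_j/\pi_j)_j$ of $\mathcal H$. Since $\Lambda$ is nonsingular, the law of $F$ given the data is within $o_P(1)$ of $\mathcal N(L(t-\hat t),\Lambda)$ in total variation. Convolution with a nonsingular normal law turns weak convergence into convergence in total variation. At a cost $o(1)$, we may therefore take $F$ to be *independent of the full plot*, with law $\mathcal N(Lt,LVL^*+\Lambda)$.

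Encode a vector of counts $K$ with total $N$ by $G_j=\sqrt n(K_j/N-\pi_j)/\pi_j$. Before rounding, the quotas have
$$G_j=\sqrt n(\hat\pi_j-\pi_j)/\pi_j+F_j .$$
The first term tends weakly to $\mathcal N(\Pi(b-\zeta_{(0,t)}),I)$. Thus $G$ converges in total variation to

$$\mathcal N\big(\Pi(b+\zeta_{(a(t),0)}),\Sigma\big),\qquad \Sigma=I+LVL^*+\Lambda . \tag{A.3}$$

Because $(n-N)/\sqrt n\to\infty$, the quotas can be met with probability tending to one. They now depend on the full plot only through its cell counts. Given the counts and feasible quotas, the selected points are independent draws from the within-cell laws of $Q_n$.

*Comparison with the true view.* Let $Q_n^*$ be the law under $h$ of $(Y,U-a(t)(U)/\sqrt n)$. A sample of size $N$ from $Q_n^*$ is an affine image of the true view, and $Q_n^*$ has score $b+\zeta_{(a(t),0)}$. Let $Q_n'$ have the cell probabilities of $Q_n^*$ and the within-cell laws of $Q_n$. The null cells have mass $o(1/n)$ and can be disregarded.

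By the local limit theorem for the multinomial law, the counts of $N$ points from $Q_n'$ are within $o(1)$ in total variation of a rounded normal vector. In the encoding $G$, this vector has the mean in (A.3) and covariance $\kappa^{-1}I$. Given the counts, this sample and our plot are generated in the same way. Their distance is therefore at most

$$d_{TV}\big(\mathcal N(0,\kappa\Sigma),\mathcal N(0,I)\big)+o(1). \tag{A.4}$$

The scores of $Q_n^*$ and $Q_n'$ differ by $(I-\Pi)\zeta_{(a(t),t)}$. So their samples are at distance at most

$$\tfrac12\|(I-\Pi)\zeta_{(a(t),t)}\|+o(1). \tag{A.5}$$

*Choice of constants.* The limiting bounds in (A.2), (A.4) and (A.5) do not involve $h$. Choose $M$ to make (A.2) small. For fixed $M$ and $\epsilon$, the average of (A.5) over $t$ tends to zero as the partition is refined. This follows from martingale convergence and the bound $|a(t)|\le\epsilon^{-1/2}\|\zeta_{(0,t)}\|$.

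The eigenvalues of $\kappa\Sigma$ are $\max\{1,\kappa(1+\lambda)\}+\kappa/r$, where $\lambda$ runs over the eigenvalues of $LVL^*$. Dropping $\kappa/r$ changes (A.4) by $O(r^{-1/2})$, by Pinsker's inequality, and $r\to\infty$ under refinement. The nonzero eigenvalues of $LVL^*$ are those of $VL^*L$. Finally, $L^*L\to\mathcal J$ as the partition is refined and then $\epsilon\to0$. ∎

### *Lower bounds*

In this part and the next, we take $U$ standardized under $P$. Let $\mathcal F$ be spanned by the products of a bounded function of $y$, a polynomial in $u$, and a smooth radial function of $u$ with compact support. This space is dense in $L^2(P_0)$. The images of any one member under orthogonal maps of $u$ span a finite-dimensional space.

We need to read averages from a plot whose axes are unknown. Since $P_0$ may have symmetries, we add a perturbation $b_0$ that marks the orientation.

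LEMMA A.2. *Let $b_1,\dots,b_l\in\mathcal F$ be orthonormal, centered, and orthogonal to all $\zeta_{(a,0)}$. Put $\vartheta(b)=(\langle b,b_j\rangle)_{j\le l}$. There are a bounded centered $b_0$ with $\vartheta(b_0)=0$, and invariant statistics $T_B$ for $B>0$, with the following property. For each bounded centered $b$, on the true view perturbed by $b+Bb_0$,*
$$T_B-\vartheta(b)\Rightarrow\mathcal N(0,\kappa^{-1}I)$$
*as $n\to\infty$ and then $B\to\infty$.*

PROOF. Let $\mathcal F_1$ be spanned by the orthogonal images of the $b_j$. Let $\mathcal F_2$ be spanned by $\mathcal F_1$ and the polynomials in $u$ of degree at most two.

Choose smooth radial functions $\chi_1,\dots,\chi_d$, nonzero in $L^2(P_0)$ and with disjoint compact supports, such that every $u_i\chi_j(u)$ is orthogonal to $\mathcal F_2$. This imposes finitely many linear constraints on infinite-dimensional spaces, so it is possible. The matrix $\Phi(u)=(u_i\chi_j(u))$ has mean zero and linearly independent entries, and $\Phi(Ou)=O\Phi(u)$ for orthogonal $O$. Let $b_0$ be the combination of its entries for which $E(b_0\Phi)=I$. Then $b_0\perp\mathcal F_2$.

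Standardize the plot by its sample mean and covariance. This determines it up to an orthogonal map. Let $\hat\mu$ be the functional on $\mathcal F_1$ that averages over the standardized points, and let $\mu$ be expectation under $P_0$. Orthogonal maps act on such functionals, and we use an invariant norm. Let $\hat\Phi$ be $\sqrt n$ times the average of $\Phi$. Choose $\hat O$ to minimize
$$\sqrt n\,|O\hat\mu-\mu|+|O\hat\Phi-BI|,$$
with the Frobenius norm in the second term, and put
$$T_B=\big(\sqrt n\,(\hat O\hat\mu)(b_j)\big)_{j\le l}.$$
To make $T_B$ invariant, first map the initial $d+1$ points to a fixed simplex, and use a measurable minimizer. Set $T_B=0$ if those points are affinely dependent.

For the analysis we may start from the true axes and standardize by the symmetric square root. Put $x=\sqrt n(\hat\mu-\mu)$. By Taylor expansion, $x$ is asymptotically linear with influence functions in $\mathcal F_2$. The influence function of $\hat\Phi$ is $\Phi$ plus quadratic polynomials. Therefore $(x,\hat\Phi-BI)$ has a limit law that does not depend on $B$. By (2.1), standardization has no first-order effect on the averages of the $b_j$, so
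$$(x(b_j))_{j\le l}\Rightarrow\mathcal N(\vartheta(b),\kappa^{-1}I).$$

Comparing $\hat O$ with the identity gives
$$\sqrt n\,|\hat O\mu-\mu|+B|\hat O-I|\le2\big(|x|+|\hat\Phi-BI|\big).$$
The orbit of $\mu$ is a compact smooth submanifold, and by (2.1) its tangent vectors at $\mu$ vanish on each $b_j$. Hence $(\hat O\mu-\mu)(b_j)=O_P(1/n)$. The $j$-th component of $T_B$ is thus $(\hat Ox)(b_j)+o_P(1)$. This differs from $x(b_j)$ by at most $1/B$ times a variable whose limit law is free of $B$. ∎

PROOF OF THEOREM 3.1(a). Let $l$ be the number of $j$ with $\kappa(1+\lambda_j)>1$. We may assume $l\ge1$. Choose eigenvectors $\Delta_j$ for which the $e_{\Delta_j}$ are orthonormal. Let $\zeta_j^\perp$ be the residual of $\zeta_{(0,\Delta_j)}$ after projection on the $\zeta_{(a,0)}$. These residuals are orthogonal, with squared norms $\lambda_j$.

A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So we can choose $b_1,\dots,b_l$ as in Lemma A.2, arbitrarily close to the functions $\zeta_j^\perp/\sqrt{\lambda_j}$.

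Consider estimating $\vartheta(b)$ from the data. By (2.2), the functions
$$b_j-\sum_i\langle b_j,\zeta_i^\perp\rangle e_{\Delta_i}$$
lie in the closure of the scores $s_h$, and their inner products with $s_h$ are $\langle b,b_j\rangle$. They are therefore the efficient influence functions. Their covariance $\Sigma_0$ is arbitrarily close to $\Sigma_1=\operatorname{diag}(1+\lambda_j)_{j\le l}$.

Let $\mathcal E$ be the set where the density of $\mathcal N(0,\kappa^{-1}I)$ is at least that of $\mathcal N(0,\Sigma_1)$. It is a centered ellipsoid, and its two probabilities differ by $\delta(\kappa)$. Choose the $b_j$ so that its probabilities under $\Sigma_0$ and $\Sigma_1$ differ by at most $\eta/3$.

We apply the local asymptotic minimax theorem (Le Cam (1986); van der Vaart and Wellner (1996), Section 3.11). It gives a finite set $H_0$ such that every estimator $\hat\vartheta$ satisfies

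$$\limsup_n\min_{h\in H_0}\Pr\nolimits_h\{\hat\vartheta-\vartheta(b)\in\mathcal E\}\le\mathcal N(0,\Sigma_0)(\mathcal E)+\eta/3 . \tag{A.6}$$

The set $H_0$ depends only on the limiting Gaussian shift problem. It comes from discretizing a diffuse normal prior, and Bayes risks for finitely supported priors converge.

Translation by $(Bb_0,0,0)$ gives an equivalent limit problem and leaves $\vartheta$ unchanged. So (A.6) also holds for $H=H_0+(Bb_0,0,0)$, for every $B$. By Lemma A.2, we can choose $B$ so that, on the true view and for all $h\in H$,
$$\liminf_n\Pr\nolimits_h\{T_B-\vartheta\in\mathcal E\}\ge\mathcal N(0,\kappa^{-1}I)(\mathcal E)-\eta/3 .$$
Now take $\hat\vartheta$ in (A.6) to be $T_B$ computed on the output of the rule. The event is invariant, and subtraction proves the claim. ∎

PROOF OF PROPOSITION 3.1. Choose the $b_j$ as above, now for all positive $\lambda_j$. Both plots consist of points $(Y_i,U_i+\hat t'W_i/\sqrt n)$. By (A.1), $\hat t$ has a centered normal limit that is free of $B$. Its covariance is $V$ for the plug-in view and $V/(1-\kappa)$ for the split view. In both cases it is asymptotically independent of averages of functions of the $(Y_i,U_i)$ over the plotted cases.

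The proof of Lemma A.2 applies with one more term in the Taylor expansion. By (2.1), this term adds $-\langle b_j,\zeta_{(0,\hat t)}\rangle$ to the $j$-th component of $T_B$. Since $V\ge\mathcal I^{-1}$, the limit covariance is at least $\operatorname{diag}(\kappa^{-1}+\lambda_j)$ for the plug-in view and $\operatorname{diag}(\kappa^{-1}+\lambda_j/(1-\kappa))$ for the split view, up to an arbitrarily small error. Use the corresponding ellipsoid $\mathcal E$, and note that its probability under a centered normal law decreases as the covariance increases. ∎

### *The linearity condition*

PROOF OF PROPOSITION 3.2. (a) If $m$ is affine, take $a=-\Delta'm$. Then (2.1) gives $\zeta_{(a,\Delta)}=0$, so $\lambda_1=0$.

Conversely, let $\lambda_1=0$. For each $\Delta$ there is an $a$, which may be chosen linearly in $\Delta$, with $\zeta_{(a,\Delta)}=0$. Subtracting the conditional mean given $U$ shows that
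$$\ell'\{a(U)+\Delta'm(U)\}=0 .$$
If $E(\ell\ell'\mid U)$ is nonsingular, it follows that $m$ is affine.

Now let $d\le3$. Let $W_0$ be the least squares residual of a coordinate of $W$ on $(1,U)$, and put $\phi(t)=E(W_0e^{it'U})$ for $t\in\mathbb R^d$. For each $v\in\mathbb R^d$ there are a vector $a_v$ and a matrix $A_v$, linear in $v$, such that the displacement $W_0v-a_v-A_vU$ has $\zeta=0$. By (2.1),
$$(t'v)\phi(t)=(t'a_v)E(e^{it'U})+t'A_vE(Ue^{it'U}).$$
Near the origin, $\phi(t)=o(|t|)$ and $E(Ue^{it'U})=it+o(|t|)$. Hence $a_v=0$ and $A_v$ is skew-symmetric. Consequently,
$$A_vt=0\quad\text{implies}\quad(t'v)\phi(t)=0 .$$

If $A_v=0$ for some $v\ne0$, then $\phi$ vanishes off a hyperplane. This must happen when $d\le2$, by counting dimensions. Otherwise $d=3$, and $v\mapsto A_v$ is a bijection onto the skew-symmetric matrices. There is then an invertible $C$ such that $A_{Ct}$ is the cross product with $t$. So $(t'Ct)\phi(t)=0$ for all $t$. An invertible matrix of order three is not skew-symmetric, and thus $t'Ct\ne0$ on a dense set.

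In both cases $\phi\equiv0$ by continuity, which gives $E(W_0\mid U)=0$.

(b) The matrix $\hat t=\sqrt n(\hat\beta-\beta_n)$ is tight under each $h$, by contiguity. As in (A.2), replace the tilt by an independent $t$. The limiting cost vanishes as $M\to\infty$. Given $t$, the points are iid with score $b-\zeta_{(0,t)}$. Since $\lambda_1=0$, this equals $b-\zeta_{(a,0)}$ for some $a$, which is the score of an affine image of the true view. ∎

### *Construction of the estimator*

Write $d_H$ for the $L^2$ distance between root densities. For finite measures $P'$ and $P''$, a function $|\varphi|\le1$, and conditioning on any statistic $T$,

$$\int\{E_{P'}(\varphi\mid T)-E_{P''}(\varphi\mid T)\}^2dP'\le16\,d_H^2(P',P''). \tag{A.7}$$

To see this, bound the difference by twice the distance $d_H$ between the conditional laws. Then use the Hilbert space inequality $\|x\|\,\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|$ and integrate.

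PROOF OF PROPOSITION 4.2. Consider triples of indicators: $\chi(u)$ of a dyadic cube, $\phi(y)$ of a half-line, and $\omega(w)$ of an orthant, the last two with rational endpoints. To each triple attach
$$z=\chi(U)\{\phi(Y)-E(\phi\mid U)\}\{\omega(W)-E(\omega\mid U)\}.$$
This is the projection of $\chi\phi\omega$ on the space of functions whose conditional means given $(Y,U)$ and given $X$ vanish. The $z$'s therefore span a dense subspace of that space, which contains the components of $e$. Fix finitely many triples, and stack their $z$'s in a vector. Put $\Gamma=E(ze')$ and $\Omega=E(zz')$.

Divide $\mathbb R^d$ into dyadic cubes $Q$ of side $\rho_n\asymp n^{-3/10}$. Then $\rho_n^2=o(n^{-1/2})$ and, since $d\le3$, $\rho_n^{-d}=o(n)$. For a candidate $\gamma$, let $n_Q$ count the cases with $U_\gamma\in Q$. Let $\hat c_Q$ be the unbiased sample covariance of $\phi(Y)$ and $\omega(W)$ among those cases, or zero if $n_Q\le1$. Let $S(\gamma)$ be the vector with components
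$$n^{-1/2}\sum_{Q\subset\{\chi=1\}}n_Q\hat c_Q .$$
Sums over $Q$ below have this range. Write $P_\gamma$ for the law of $(Y,U_\gamma,W)$, and $c_Q(\gamma)$ for the covariance of $\phi$ and $\omega$ within $Q$ under $P_\gamma$.

*Expansion near $\beta$.* Average $\sqrt f$ in $u$ over each cube. By the Poincaré inequality and (C1), the square of this average defines a measure at distance $d_H=O(\rho_n)$ from $P$. Under that measure, the regressions of $\phi$ and $\omega$ on $U$ are constant on cubes. By (A.7), conditional independence and the Cauchy–Schwarz inequality,

$$\sum_QP(Q)|c_Q(\beta)|=O(\rho_n^2). \tag{A.8}$$

Define $z_n$ like $z$, but center at the means within cubes. Then $z_n\to z$ in $L^2$, and $Ez_n=O(\rho_n^2)$. With $\phi$ and $\omega$ so centered, and $n_Q\ge2$,
$$n_Q\hat c_Q=\sum_i\phi_i\omega_i-(n_Q-1)^{-1}\sum_{i\ne j}\phi_i\omega_j .$$
Given the cube memberships, each component of $\sqrt nS(\beta)-\sum z_n$ is thus a sum of $o(n)$ independent terms. These have bounded variances and means $-c_Q(\beta)1\{n_Q=1\}$. By (A.8), $S(\beta)=n^{-1/2}\sum z+o_P(1)$. Contiguity and Lemma A.1(ii) now give, for deterministic $\gamma_n=\beta+O(n^{-1/2})$,

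$$S(\gamma_n)=n^{-1/2}\sum_iz(Y_i,U_i,W_i)-\Gamma\sqrt n(\gamma_n-\beta)+o_P(1). \tag{A.9}$$

*The mean of $S$.* Put $w_Q=\{1-P_\gamma(Q)\}^{n-1}$. Componentwise,
$$n^{-1/2}ES(\gamma)=\sum_Q(1-w_Q)P_\gamma(Q)c_Q(\gamma).$$
Also $\sum_Qw_QP_\gamma(Q)=o(1)$ uniformly in $\gamma$, because each term is at most $1/n$.

Let $\gamma=\gamma_n\to\beta$, and write $d_H=d_H(P_\gamma,P)=O(|\gamma-\beta|)$. By (A.7),
$$\sum_QP_\gamma(Q)c_Q(\gamma)=\int z_n\,dP_\gamma+O(d_H^2).$$
Each $P_\gamma(Q)c_Q(\gamma)$ differs from $P(Q)c_Q(\beta)$ by at most a constant times $|P_\gamma-P|(Q)$. So, by (A.8) and Cauchy–Schwarz, the terms carrying $w_Q$ total $O(\rho_n^2)+o(d_H)$. Differentiability in quadratic mean yields
$$n^{-1/2}ES(\gamma_n)=-\Gamma(\gamma_n-\beta)+o(|\gamma_n-\beta|+n^{-1/2}).$$

If instead $\gamma_n\to\gamma\ne\beta$, continuity of $P_\gamma$ in total variation and martingale convergence give the limit
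$$\Psi(\gamma)=E\{\chi(U_\gamma)\operatorname{Cov}(\phi,\omega\mid U_\gamma)\}.$$
The function $\Psi$ is continuous, and by (A.7) it has derivative $-\Gamma$ at $\beta$. For each $\gamma\ne\beta$ some triple has $\Psi(\gamma)\ne0$, since the subspace given by $\gamma$ does not contain the central subspace.

Fix a closed ball with $\beta$ in its interior. By (C2) and compactness, every sufficiently rich finite family has $\Gamma$ injective and $|\Psi(\gamma)|\ge2c_0|\gamma-\beta|$ on the ball, for some $c_0>0$. Arguing along subsequences, we obtain for large $n$
$$|ES(\gamma)|\ge c_0\sqrt n|\gamma-\beta|-1\quad\text{throughout the ball.}$$

*A pilot and one step.* Let $\bar\beta$ minimize $|S|$ over the points of $n^{-1/2}\mathbb Z^{dq}$ in the ball. Changing one case changes $S(\gamma)$ by $O(n^{-1/2})$. By the bounded differences inequality, $S(\gamma)-ES(\gamma)$ has sub-Gaussian tails, uniformly in $\gamma$ and $n$. At the grid point nearest $\beta$, $S=O_P(1)$. A union bound over the grid points with $\sqrt n|\gamma-\beta|$ large then gives $\bar\beta-\beta=O_P(n^{-1/2})$.

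Since $\bar\beta$ is grid-valued, (A.9) holds at $\bar\beta$ and at its grid neighbors. Differences of $S$ therefore estimate $\Gamma$ consistently. Replacing conditional means by sample means within cubes estimates $\Omega$ consistently at $\beta$, and hence at $\bar\beta$ by contiguity. For $\epsilon'>0$, put
$$A=\{\Gamma'(\Omega+\epsilon'I)^{-1}\Gamma\}^{-1}\Gamma'(\Omega+\epsilon'I)^{-1},\qquad \hat\beta=\bar\beta+\hat AS(\bar\beta)/\sqrt n,$$
where $\hat A$ is the plug-in estimate of $A$.

By (A.9), $\hat\beta$ is regular, with $\psi=Az$ and $V=A\Omega A'$. As $\epsilon'\to0$, $V^{-1}$ tends to the covariance of the projection of $e$ on the span of the components of $z$. This covariance tends to $\mathcal I$ as the family grows. ∎
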